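# THE APPROXIMATE LENGTH OF RIESZ ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many terms a sup-inf formula needs in order to approximate, uniformly within $\varepsilon$, a continuous piecewise linear function $f\colon[0,1]^m\to[0,1]$ with $p$ affine components. For small $\varepsilon\ge1/p$ the worst case is, up to constant factors, $p\,\varepsilon^{-1/2}$ when $m=1$ and $p^2\varepsilon^{-3/4}$ when $m=2$. For every fixed $m$ it lies between $p^m\varepsilon^{-1+2/(m^2+m+2)}$ and $p^m\varepsilon^{-1+2^{-m}}$. These exponents differ when $m\ge3$. The same bounds hold for the fat-shattering dimension. Consequently, with two regressors, standard normal errors and $p^2\le n\le p^{19/4}$ observations, the minimax squared risk of estimating $f$ is of exact order $(p^2/n)^{8/11}$.

## 1. Introduction

Suppose that a regression function on $[0,1]^m$ is continuous, takes values in $[0,1]$, and is pieced together from $p$ affine functions. Aliprantis, Harris, and Tourky (2004) propose to estimate it by a ***Riesz estimator***, whose estimating function has the form

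$$g=\bigvee_{j\in J}\bigwedge_{i\in E_j}g_i,\qquad g_i\text{ affine}.\tag{$\mathcal R$}$$

We call $|J|$ the ***length*** of the formula. It is the number of rows of the parameter matrix in their algorithm `RIESZVAR(ii)`, and it must be chosen before estimation. Their Theorem 4.14, which builds on Ovchinnikov (2002), gives an exact representation of length $O(p^{2m})$. Estimation, however, calls only for finite accuracy. This paper studies how far the formula can be shortened when an error $\varepsilon$ is allowed.

The closest earlier work concerns exact descriptions. When $m=1$, the graph of the function is a monotone path in an arrangement of $p$ lines. Paths with about $p^{3/2}$ turns were constructed by Sharir (see Edelsbrunner and Guibas, 1989), with $p^{5/3}$ turns by Matoušek (1991), and with $p^{2-o(1)}$ turns by Balogh, Regev, Smyth, Steiger, and Szegedy (2004). Pinchasi and Rote (2009) relate these paths to antichains of linearly separable sets. Zanotti (2025) shows that in dimension $m$ the largest number of pieces is $O(p^{m+1})$ and at least $p^{m+1-o(1)}$.

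These results count every piece, however small its effect on the function. For accuracy $\varepsilon$ there are two immediate bounds. A checkerboard of steep bumps needs about $p^m$ terms, and treating $1/\varepsilon$ level sets separately uses $O(p^m/\varepsilon)$ terms. We show that neither is the right order in any dimension. Put

$$\alpha_m=1-\frac{2}{m^2+m+2},\qquad \beta_m=1-2^{-m}.$$

For small $\varepsilon\ge 1/p$, the worst-case length lies between constant multiples of

$$p^m\varepsilon^{-\alpha_m}\qquad\text{and}\qquad p^m\varepsilon^{-\beta_m}.$$

Since $\alpha_1=\beta_1=\frac12$ and $\alpha_2=\beta_2=\frac34$, this settles the order for one and two regressors, with no logarithmic gap. In general it shows that the level set bound can be improved by a power of $\varepsilon$ in each dimension, but by no power independent of the dimension. We do not determine the exponent for $m\ge3$. For instance, $\alpha_3=\frac67$ and $\beta_3=\frac78$. If constant components are not counted in $p$, the bounds hold for all small $\varepsilon$, once they are capped at $p^{m+1}$ (Theorem 5.2).

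The upper bound uses only infima of components of $f$. Its main step slides most members of a separated family of points onto a few hyperplanes, which permits an induction on the dimension. The lower bound holds even against suprema of arbitrary concave functions. Staircases in bundles of lines, and their iteration over several scales, are ideas from the constructions of monotone paths cited above. For $m=1$ our example is essentially Sharir's. The new task is to carry this out in several variables with control of the height of every step.

We close with the statistical consequences. Bagirov, Clausen, and Kohler (2009) obtain rates for estimators of the form $(\mathcal R)$ when the regression function is smooth, and Kanj and Lee (2026) study models written as a difference of two maxima of affine functions. We assume only bounds on the range and on the number of components, and none on the slopes. With standard normal errors, the minimax squared risk is of order $(p/n)^{4/5}$ when $m=1$ and $p\le n\le p^{7/2}$. It is of order $(p^2/n)^{8/11}$ when $m=2$ and $p^2\le n\le p^{19/4}$. Thus, over these ranges, a model with only $(m+1)p$ real coefficients has a nonparametric rate.

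## 2. Riesz estimators and separated families

This section reduces the upper bound to a question about finite sets of points. Throughout, $\mathcal X=[0,1]^m$. The constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the dimension.

A continuous function on $\mathcal X$ is **piecewise linear** if at each point it agrees with a member of some fixed finite set of affine functions. Its **components** are the affine functions with which it agrees on a non-empty open set. They belong to every such finite set (Aliprantis, Harris, and Tourky, 2004, Theorem 4.5).

**Definition 2.1.** *Let $\mathbf{PL}_p$ be the set of piecewise linear functions $f\colon\mathcal X\to[0,1]$ with at most $p$ non-constant components. The **$\varepsilon$-length** $\operatorname{len}_\varepsilon(f)$ is the least length of a formula $(\mathcal R)$ with $\|f-g\|_\infty\le\varepsilon$.*

We rely on the following two-point property, which is Lemma 4.13 of Aliprantis, Harris, and Tourky (2004).

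**Lemma 2.2** (Ovchinnikov (2002)). *If $f$ is piecewise linear and $x,x'\in\mathcal X$, then some component $h$ of $f$ satisfies $h(x)\ge f(x)$ and $h(x')\le f(x')$.*

Consequently, for each $x\in\mathcal X$ the function

$$f^x=\bigwedge\{h:\ h\text{ is a component of }f\text{ and }h(x)\ge f(x)\}$$

satisfies $f^x\le f$ and $f^x(x)=f(x)$.

For an affine function $h$ and a point $P=(x,y)$, write $h[P]=h(x)-y$. The next definition adds a margin to the strong separation of Pinchasi and Rote (2009).

**Definition 2.3.** *An affine function $h$ **$\gamma$-separates** the ordered pair $(P,P')$ if $h[P]\ge\gamma$ and $h[P']\le-\gamma$. A finite family $(P_i)$ is **$\gamma$-separated** by a set of affine functions if every ordered pair $(P_i,P_j)$ with $i\ne j$ is $\gamma$-separated by a member of the set.*

*We denote by $W(p,\gamma)$ the largest size of a family in $\mathcal X\times[0,1]$ that is $\gamma$-separated by some $p$ affine functions together with all the constants.*

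We shall use twice the standard fact that $A$ closed half-spaces of $\mathbb R^d$ produce at most $\sum_{i\le d}\binom Ai\le(A+1)^d$ membership patterns. We also need a theorem of Chvátal and Lovász (1974): *every finite directed graph has a set $I$ of vertices, with no arc between distinct members, such that every vertex can be reached from $I$ along at most two arcs.*

**Lemma 2.4.** *If $f\in\mathbf{PL}_p$ and $\varepsilon>0$, then there is a set $I\subseteq\mathcal X$ with $|I|\le W(2p,\varepsilon/8)$ and*
$$f-\varepsilon\le\bigvee_{x\in I}f^x\le f.$$

*Proof.* Let $\delta=\varepsilon/4$. Let $\mathcal H$ consist of the constants and of the functions $h$ and $h+\delta$, where $h$ ranges over the non-constant components of $f$. Let $L>0$ be a common Lipschitz constant of the components, and let $Z$ be a finite $(\delta/L)$-net of $\mathcal X$. For $x,x'\in Z$, draw an arc $x\to x'$ if every $h\in\mathcal H$ with $h(x)\ge f(x)$ satisfies $h(x')\ge f(x')-\delta$. Take $I\subseteq Z$ from the Chvátal–Lovász theorem.

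For distinct $x,x'\in I$, some $h\in\mathcal H$ has $h(x)\ge f(x)$ and $h(x')<f(x')-\delta$. So the points $(x,f(x))$, $x\in I$, are $\delta/2$-separated by $\mathcal H+\delta/2$. This gives the bound on $|I|$.

Suppose that $x\to x'\to x''$ and that $h$ is a component with $h(x)\ge f(x)$. Then $(h+\delta)(x')\ge f(x')$, and since $h+\delta\in\mathcal H$, we get $h(x'')\ge f(x'')-2\delta$. Shorter paths give the same conclusion. Hence $\bigvee_{x\in I}f^x\ge f-2\delta$ on $Z$. Both sides are $L$-Lipschitz, so the error on $\mathcal X$ is at most $4\delta$. ■

## 3. The size of separated families

To bound $W$ by induction on the dimension, we enlarge the supply of free functions. Let $\Lambda_d$ be the set of affine functions on $\mathbb R^d$ that are $1$-Lipschitz for the norm $\|\cdot\|_\infty$. Let $N_d(A,\gamma)$ be the supremum of the sizes of the families in $[0,1]^d\times[0,1]$ that are $\gamma$-separated by $F\cup\Lambda_d$, for some set $F$ of at most $A$ affine functions.

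Clearly $W(p,\gamma)\le N_m(p,\gamma)$. Two points on the same vertical line cannot be separated in both orders, so $N_0(A,\gamma)=1$. The following lemma is the main step.

**Lemma 3.1.** *For $d\ge1$ and $0<\gamma\le1$ we have*
$$N_d(A,\gamma)\le(A+1)^{d+1}+\frac{5d}{\gamma}\,N_{d-1}(A,\gamma/2).$$

*Proof.* Take a family that is $\gamma$-separated by $F\cup\Lambda_d$, and classify its points $P$ by the set $\{h\in F:h[P]\ge0\}$. Discard the points that are alone in their class. There are at most $(A+1)^{d+1}$ of them.

Let $P=(x,y)$ be a remaining point, and let $Q=(x',y')$ be another point of its class. No member of $F$ separates $(P,Q)$ or $(Q,P)$, so both pairs are separated by members of $\Lambda_d$. Writing $\ell=\|x-x'\|_\infty$, we obtain

$$|y-y'|+2\gamma\le\ell.$$

Move $P$ towards $Q$ until one of its first $d$ coordinates is a multiple of $\gamma/4$. The resulting point $P^*=(1-t)P+tQ$ has $t\ell\le\gamma/4$, and so $t\le\frac18$.

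If $h\in\Lambda_d$, then $|h[P^*]-h[P]|\le2t\ell\le\gamma/2$. If $h\in F$ and $h[P]\ge\gamma$, then $h[Q]\ge0$, and so $h[P^*]\ge\frac78\gamma$. Likewise $h[P]\le-\gamma$ implies $h[P^*]\le-\frac78\gamma$. Therefore the family of all the moved points is $\gamma/2$-separated by $F\cup\Lambda_d$.

Each moved point lies over one of at most $5d/\gamma$ coordinate sections of the cube. Restricting the functions to a section shows that it carries at most $N_{d-1}(A,\gamma/2)$ of these points. ■

The lemma is efficient only when $A$ is small. We reduce to that case by the cutting lemma (Chazelle and Friedman, 1990; Matoušek, 2002, Theorem 6.5.3), in the following form: *given $r$ hyperplanes in $\mathbb R^d$ and $1\le a\le r$, the cube $[0,1]^d$ is a union of $O((r/a)^d)$ full-dimensional simplices, the interior of each meeting at most $a$ of the hyperplanes.*

**Lemma 3.2.** *For $d\ge1$ and integers $1\le a\le A$ we have*
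$$N_d(A,\gamma)\lesssim(A/a)^d\,N_d\big(a,\gamma/(3d)\big).$$

*Proof.* We may assume that $F$ contains no constant and that $|F|>a$. For each $h\in F$ choose $s_h\in(-1,0)$ and $t_h\in(1,2)$ so that the hyperplanes $\{h=s_h\}$ and $\{h=t_h\}$ are all distinct. Apply the cutting lemma to them, and consider the points of the family that lie over one simplex $\Delta$.

With at most $a$ exceptions, each $h\in F$ satisfies one of the conditions $h\le s_h$, $h\ge t_h$, $s_h\le h\le t_h$ throughout $\Delta$. In the first two cases $h$ separates no pair of these points, because their heights lie in $[0,1]$. In the third case the oscillation of $h$ on $\Delta$ is at most $3$, and the same is true of every member of $\Lambda_d$.

Map $\Delta$ affinely onto $\{x\ge0:\sum x_i\le1\}$. An affine function with oscillation at most $3$ on this simplex is $3d$-Lipschitz for $\|\cdot\|_\infty$. Dividing all heights and functions by $3d$, we see that at most $N_d(a,\gamma/(3d))$ points lie over $\Delta$. ■

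**Theorem 3.3.** *For $p\ge1$ and $0<\gamma\le1$ we have*
$$W(p,\gamma)\lesssim\min\{p^m\gamma^{-\beta_m},\,p^{m+1}\}.$$

*Proof.* Put $K=1/\gamma$. We claim that

$$N_d(A,\gamma)\lesssim(A+K^{\beta_d})^dK^{\beta_d}.\tag{3.1}$$

This holds for $d=0$, where $\beta_0=0$. For $d\ge1$ let $a=\lceil K^{\beta_d}\rceil$. By monotonicity we may assume that $A\ge a$. Since $a\ge K^{\beta_{d-1}}$, Lemmas 3.2 and 3.1 and the induction hypothesis give

$$N_d(A,\gamma)\lesssim\Big(\frac Aa\Big)^d\big(a^{d+1}+K\,a^{d-1}K^{\beta_{d-1}}\big)=A^d\Big(a+\frac{K^{1+\beta_{d-1}}}{a}\Big).$$

As $1+\beta_{d-1}=2\beta_d$, this proves (3.1). In particular $W(p,\gamma)\lesssim p^mK^{\beta_m}$ when $p\ge K^{\beta_m}$.

Finally, constants cannot separate a pair in both orders. So in a family counted by $W(p,\gamma)$, each class in the proof of Lemma 3.1 is a single point. Hence $W(p,\gamma)\le(p+1)^{m+1}$, which covers the case $p<K^{\beta_m}$. ■

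## 4. Large separated sets of integer points

We turn to the lower bound. It is convenient to choose the points first, in $\mathbb Z^{m+1}$, and only afterwards the direction $\omega$ that will serve as the vertical. Put

$$e=\tfrac12m(m-1),\qquad T=\tfrac12m(m+1).$$

Then $T=e+m$, $e+T=m^2$ and $\alpha_m=T/(T+1)$. For a linear form $\varphi$, let $\|\varphi\|_1$ be the sum of the absolute values of its coefficients.

**Theorem 4.1.** *Let $\tau\ge1$ be real and let $q\ge\tau^T$ be an integer. There exist a set $S\subseteq\mathbb Z^{m+1}$, a vector $\omega\in[1,2]^{m+1}$, a set $\Phi$ of $O(1)$ linear forms, and numbers $r_\varphi\ge\|\varphi\|_1/10$ for $\varphi\in\Phi$, with the following properties.*

(a) *We have $|S|\gtrsim q^m\tau^T$. Each $z\in S$ satisfies $0\le z_j\lesssim q\tau^{m+1-j}$ for $j\le m$, and $0\le z_{m+1}\lesssim\tau^{T+1}$.*

(b) *Every $\varphi\in\Phi$ satisfies $\varphi(\omega)>0$. The coordinate forms belong to $\Phi$ and have $r_\varphi=1$.*

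(c) *For each $\varphi\in\Phi$ other than $z_{m+1}$, the set $\varphi(S)$ is covered by $O(q)$ intervals of length $r_\varphi$.*

(d) *For every ordered pair of distinct points $P,P'\in S$, some $\varphi\in\Phi$ satisfies $\varphi(P')\ge\varphi(P)+r_\varphi$.*

*Proof.* **Step I: The scales.** Fix $k=k(m)$ such that $\eta=1+\frac12+\dots+\frac1k\ge3T$. Put $b=\tau^{1/\eta}$ and

$$R_s=\lfloor b^{1/(k-s+1)}\rfloor\quad(1\le s\le k),\qquad B=R_1\cdots R_k.$$

Then

$$2^{-k}\tau\le B\le\tau\qquad\text{and}\qquad R_s^{3T(k-s+1)}\le b^{3T}\le2^kB.\tag{4.1}$$

Let $\kappa=2\cdot4^m$, and let $D\ge4\kappa$ be an integer, depending only on $m$, to be chosen in Step III. Define

$$w_1=B^2,\qquad Q_s=DR_s^{m-1}w_s,\qquad w_{s+1}=R_s^eQ_s.$$

Thus $w_{s+1}/w_s=DR_s^{T-1}$ and $w_{k+1}=D^kB^{T+1}$.

**Step II: The points.** Every non-negative integer has a unique expansion

$$a+\sum_{s=1}^k(c_sw_s+d_sQ_s)+t\,w_{k+1}$$

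in non-negative integer digits with $a<B^2$, $c_s<DR_s^{m-1}$ and $d_s<R_s^e$. Put $t_j=\lceil q/B^{e+j}\rceil$ for $j\le m$, and $t_{m+1}=1$. Define sets of integers by the further restrictions

$$\begin{aligned}
Z_1&:\quad a<B,\quad c_s=0\text{ for all }s,\quad t<t_1,\\
Z_j&:\quad c_s<R_s^{j-2}\text{ for all }s,\quad t<t_j\qquad(2\le j\le m+1).
\end{aligned}$$

In all cases $|Z_j|=B^{e+j}t_j$. Since $q\ge B^T$, we have $q\le|Z_j|\le2q$ for $j\le m$, while $|Z_{m+1}|=B^{T+1}$.

Partition $Z=Z_1\times\dots\times Z_{m+1}$ according to the residue of $z_1+\dots+z_{m+1}$ modulo $(m+1)\kappa B$, and let $S$ be a largest class. Then $|S|\gtrsim q^mB^T$. Since $Z_j\subseteq[0,t_jw_{k+1})$, property (a) follows.

**Step III: The vertical direction.** Let $\mathcal V_s$ be the set of vectors $v\in Z-Z$ such that

$$Q_s/2\le\|v\|_\infty\le\kappa w_{s+1}\qquad\text{and}\qquad v_j\ge\|v\|_\infty/\kappa\ \text{ for all }j.$$

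We claim that, if $D$ is large enough, some $\omega\in[1,2]^{m+1}$ satisfies

$$\max_{j\le m}|\omega_jv_{j+1}-\omega_{j+1}v_j|\ge w_s\qquad\text{for all }s\text{ and all }v\in\mathcal V_s.\tag{4.2}$$

Choose $\omega$ uniformly at random. Fix $s$ and put $\nu=Q_s/w_s=DR_s^{m-1}$. Divide $\mathcal V_s$ into the ranges $U\le\|v\|_\infty/w_s<2U$, where $U=\nu/2,\nu,2\nu,\dots$ and $U\le\kappa DR_s^{T-1}$. For $v=z-z'$ in such a range, with $z,z'\in Z$, put

$$\bar v_j=\lfloor z_j/w_s\rfloor-\lfloor z'_j/w_s\rfloor.$$

Then $|\bar v_j-v_j/w_s|<1$. As $U\ge2\kappa$, this gives $U/(2\kappa)\le\bar v_j\le2U+1$.

If $v$ violates (4.2), then $|\omega_j\bar v_{j+1}-\omega_{j+1}\bar v_j|<5$ for all $j\le m$. This event depends only on $\bar v$. Exposing $\omega_1,\omega_2,\dots$ in turn shows that its probability is at most $(20\kappa/U)^m$.

Next we count the vectors $\bar v$. Modulo $\nu$, the number $\bar v_j$ is a difference of two digits $c_s$, each less than $\mu_j=R_s^{\max\{j-2,0\}}$. So it takes at most $2\mu_j\big((2U+2)/\nu+1\big)\le12\mu_jU/\nu$ values. Since $\prod_j\mu_j=R_s^e$, the probability that (4.2) fails for this $s$ is at most

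$$\sum_U12^{m+1}(20\kappa)^m\frac{R_s^e\,U}{\nu^{m+1}}\le C\,\frac{DR_s^{e+T-1}}{D^{m+1}R_s^{m^2-1}}=\frac{C}{D^m}.$$

Here $C$ depends on $m$ but not on $D$. Choosing $D$ with $D^m>kC$ proves the claim. Fix such an $\omega$.

**Step IV: The forms.** Put $\lambda_s=4\kappa w_{s+1}/w_s$. Let $\Phi$ consist of the coordinate forms, with $r_\varphi=1$, and of the following forms for each ordered pair of indices $(i,l)$ with $|i-l|=1$:

$$\begin{aligned}
\chi_{il}(z)&=4z_i-z_l,&&r_\varphi=B,\\
\psi_{sil}(z)&=(\lfloor\lambda_s\omega_l\rfloor+1)z_i-\lfloor\lambda_s\omega_i\rfloor z_l,&&r_\varphi=\lambda_sw_s/2\qquad(1\le s\le k).
\end{aligned}$$

All these forms are positive at $\omega$. Since $\|\psi_{sil}\|_1\le5\lambda_s$, they all satisfy $r_\varphi\ge\|\varphi\|_1/10$. This gives (b).

Property (c) holds for the coordinate forms because $|Z_j|\le2q$. Now consider any form in $z_j$ and $z_{j+1}$ with integer coefficients of absolute value at most $\lambda$, where $\lambda\ge1$. Fix $s$, and expand both variables in digits.

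The parts of the expansions below $w_s$ contribute at most $2\lambda w_s$ in absolute value. For $u\ge s$, the coefficient of $w_u$ takes at most $4\lambda R_u^{j-1}$ values, and that of $Q_u$ at most $4\lambda R_u^e$ values. The coefficient of $w_{k+1}$ takes at most $4\lambda t_j$ values. So the values of the form on $Z$ are covered by at most

$$(4\lambda)^{2(k-s+1)+1}B^{e+j-1}t_j\le(4\lambda)^{3(k-s+1)}\,\frac{2q}{B}$$

intervals of length $4\lambda w_s$.

For $\chi_{il}$ take $\lambda=4$ and $s=1$. We get $O(q/B)$ intervals of length $16B^2$, and hence $O(q)$ intervals of length $B$. For $\psi_{sil}$ take $\lambda=3\lambda_s\lesssim R_s^T$. By (4.1) we get $O(q)$ intervals of length $24r_\varphi$. This proves (c).

**Step V: Separation.** Suppose that (d) fails for $P,P'$, and let $v=P-P'$. Then

$$\varphi(v)>-r_\varphi\qquad\text{for all }\varphi\in\Phi.\tag{4.3}$$

The coordinate forms give $v\ge0$. Thus $\sum_jv_j$ is a positive multiple of $(m+1)\kappa B$, and $V=\|v\|_\infty\ge\kappa B$. The forms $\chi_{il}$ give $v_l+B\le4(v_i+B)$ whenever $|i-l|=1$. Hence for every $j$,

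$$v_j\ge4^{-m}V-B\ge V/\kappa\ge B.$$

Members of $Z_1$ have residue less than $B$ modulo $Q_1$, and residue less than $w_s$ modulo $Q_s$. Since $v_1\ge B$, there is a largest $s$ with $\lfloor P_1/Q_s\rfloor\ne\lfloor P_1'/Q_s\rfloor$. For this $s$ we have $v_1>Q_s-w_s\ge Q_s/2$. If $s<k$, maximality gives $v_1<w_{s+1}$. If $s=k$, we have $v_{m+1}<w_{k+1}$. In either case $V\le\kappa w_{s+1}$, and so $v\in\mathcal V_s$.

By (4.2), there are adjacent indices $i,l$ with $\omega_lv_i-\omega_iv_l\le-w_s$. But then

$$\psi_{sil}(v)\le-\lambda_sw_s+2V\le-\lambda_sw_s/2,$$

contrary to (4.3). ■

**Example 4.2.** When $m=1$ all the digits $c_s$ and $d_s$ vanish. The set $Z_1$ consists of about $q/B$ blocks of $B$ consecutive integers, and $Z_2=\{0,\dots,B^2-1\}$. The congruence selects short diagonals in this grid. Points on one diagonal are separated by the coordinate forms, and the forms $\chi_{il}$ deal with the remaining pairs. These diagonals correspond to the staircases in Sharir's path. The further scales are needed only in higher dimensions. ■

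## 5. The length of sup-inf approximations

We now turn the set $S$ into a function with one peak at each of its points. The peaks can be lowered independently, which will be needed in Section 6.

**Lemma 5.1.** *There are constants $c_0>0$ and $C_1\ge1$, depending only on $m$, with the following property. Let $\tau\ge1$, let $q\ge\tau^T$ be an integer, and put $\delta=c_0\tau^{-T-1}$. Then there exist $N\gtrsim q^m\tau^T$ disjoint sets $K_1,\dots,K_N\subseteq\mathcal X$, each of volume $\gtrsim1/N$, and piecewise linear functions $f_\sigma\colon\mathcal X\to[0,1]$, $\sigma\in[0,\delta]^N$, such that:*

1. *$f_\sigma=f_0-\sigma_i$ on $K_i$, and $\|f_\sigma-f_{\sigma'}\|_\infty\le\|\sigma-\sigma'\|_\infty$.*
2. *If the entries of $\sigma$ take at most two values, then $f_\sigma$ has at most $C_1q$ non-constant components and at most $C_1\tau^{T+1}$ constant ones.*
3. *No supremum of fewer than $N$ concave functions is uniformly within $\delta/5$ of $f_0$.*

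*Proof.* Take $S,\omega,\Phi$ from Theorem 4.1 and let $N=|S|$. Introduce linear coordinates $(x,y)$ on $\mathbb R^{m+1}$ by

$$x_j(z)=\omega_jz_{j+1}-\omega_{j+1}z_j\quad(j\le m),\qquad y(z)=z_{m+1}/\omega_{m+1}.$$

In these coordinates $\omega=(0,1)$. By (b), each half-space $\{\varphi\le t\}$ with $\varphi\in\Phi$ is the hypograph of an affine function of $x$. This function is constant when $\varphi=z_{m+1}$.

For $P\in S$, let $t_\varphi(P)=\varphi(P)$ if $\varphi$ is a coordinate form. Otherwise let $t_\varphi(P)$ be the multiple of $r_\varphi/3$ that lies in $[\varphi(P)+r_\varphi/3,\ \varphi(P)+2r_\varphi/3)$. The polyhedron

$$\Gamma_P=\bigcap_{\varphi\in\Phi}\{\varphi\le t_\varphi(P)\}$$

is the hypograph of an infimum $g_P$ of affine functions. By (a) and (c), the functions $g_P$ use altogether $O(q)$ non-constant affine functions and $O(\tau^{T+1})$ constants.

Let $\rho=1/200$. For $\sigma\in[0,\rho]^S$ define

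$$G_\sigma=(-1)\vee\bigvee_{P\in S}(g_P-\sigma_P).$$

Then $\|G_\sigma-G_{\sigma'}\|_\infty\le\|\sigma-\sigma'\|_\infty$. Since $g_P\le y(P)$, we have $-1\le G_\sigma\le H-1$, where $H$ is a suitable constant multiple of $\tau^{T+1}$. A two-valued $\sigma$ at most doubles the number of affine functions used.

On the cube $\mathcal N_P=\{z:\|z-P\|_\infty\le5\rho\}$, each $\varphi\in\Phi$ differs from $\varphi(P)$ by at most $r_\varphi/4$. Together with (d), this shows the following.

> $(\star)$ Within $\mathcal N_P$ the set $\Gamma_P$ coincides with the orthant $\{z\le P\}$. Moreover, $\mathcal N_P$ misses $\{y\le-1\}$ and every $\Gamma_{P'}$ with $P'\ne P$.

Let $K_P=\{x(z):\|z-P\|_\infty\le\rho\}$. With $z_1$ held fixed, the map $z\mapsto x(z)$ has determinant $\omega_1\cdots\omega_m\ge1$. So $K_P$ has volume at least $(2\rho)^m$.

If $\|z-P\|_\infty\le\rho$, then some point $z^*=z+t\omega$ with $|t|\le\rho$ lies on the boundary of the orthant. This point is interior to $\mathcal N_P$, and $z^*-\rho\omega\in\mathcal N_P$. By $(\star)$, at $x(z)$ the function $g_P$ equals $y(z^*)$, and it exceeds $-1$ and every other $g_{P'}$ by more than $\rho$. Hence the sets $K_P$ are disjoint, $G_\sigma=G_0-\sigma_P$ on $K_P$, and $G_0(x(P))=y(P)$.

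By (a) and the inequality $\tau^{T+1}\le q\tau$, all the sets $K_P$ lie in a box $\mathcal B$ whose $j$th side is $O(q\tau^{m+1-j})$. The volume of $\mathcal B$ is therefore $O(q^m\tau^T)=O(N)$.

Suppose that a supremum of fewer than $N$ concave functions is within $\rho/5$ of $G_0$ on $\mathcal B$. Then one of these functions, say $u$, satisfies $u\le G_0+\rho/5$ and also

$$u(x(P))\ge y(P)-\rho/5,\qquad u(x(P'))\ge y(P')-\rho/5$$

for two distinct points $P,P'\in S$. Put $v=P'-P$. Exchanging the points if necessary, we may assume that $v_j=\|v\|_\infty\ge1$ for some $j$. The point $z=P+2\rho v/\|v\|_\infty$ lies on the segment from $P$ to $P'$, so concavity gives $u(x(z))\ge y(z)-\rho/5$.

On the other hand, $z-\frac\rho2\omega$ belongs to $\mathcal N_P$, and its $j$th coordinate exceeds $P_j$. By $(\star)$ we get $G_0(x(z))<y(z)-\rho/2$. Thus $u(x(z))<y(z)-3\rho/10$, a contradiction.

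To finish, map $\mathcal B$ affinely onto $\mathcal X$, and put $\delta=\rho/H$ and $f_\sigma=(G_{H\sigma}+1)/H$. ■

We can now state the main result.

**Theorem 5.2.** *For each $m\ge1$ there is $\varepsilon_0>0$ such that, for all $p\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\min\{p^m\varepsilon^{-\alpha_m},\,p^{m+1}\}\ \lesssim\ \max_{f\in\mathbf{PL}_p}\operatorname{len}_\varepsilon(f)\ \lesssim\ \min\{p^m\varepsilon^{-\beta_m},\,p^{m+1}\}.$$

*The upper bound is achieved with infima of components of $f$. The lower bound holds even if the infima in $(\mathcal R)$ are replaced by arbitrary concave functions. If $\varepsilon\ge1/p$, the lower bound is achieved by a function with at most $p$ components in all.*

*Proof.* The upper bound follows from Lemma 2.4 and Theorem 3.3.

The lower bound is trivial when $p<2C_1$. Otherwise apply Lemma 5.1 with

$$\varepsilon_0=\min\Big\{\frac{c_0}5,\frac1{2C_1}\Big\},\qquad q=\Big\lfloor\frac p{2C_1}\Big\rfloor,\qquad\tau=\min\big\{(\varepsilon_0/\varepsilon)^{1/(T+1)},\,q^{1/T}\big\}.$$

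Then $f_0\in\mathbf{PL}_p$, $\delta/5\ge\varepsilon$, and $N\gtrsim p^m\min\{\varepsilon^{-\alpha_m},p\}$. The total number of components of $f_0$ is at most $p/2+1/(2\varepsilon)$, which is at most $p$ when $\varepsilon\ge1/p$. ■

**Corollary 5.3.** *Let $1/p\le\varepsilon\le\varepsilon_0$. Among piecewise linear functions $f\colon\mathcal X\to[0,1]$ with at most $p$ components in all, the largest $\varepsilon$-length is of order $p\,\varepsilon^{-1/2}$ if $m=1$, and of order $p^2\varepsilon^{-3/4}$ if $m=2$.*

## 6. Piecewise linear regression

The same exponents govern estimation. The link is the fat-shattering dimension.

**Definition 6.1.** *Points $x_1,\dots,x_N$ are **$\gamma$-shattered** by a class $\mathcal F$ if there are numbers $y_1,\dots,y_N$ with the following property. For each $I\subseteq\{1,\dots,N\}$, some $f_I\in\mathcal F$ satisfies $f_I(x_i)\ge y_i+\gamma$ for $i\in I$ and $f_I(x_i)\le y_i-\gamma$ for $i\notin I$. The largest such $N$ is denoted by $\operatorname{fat}_\gamma(\mathcal F)$.*

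The functions $f_I$ may have different components, so Theorem 3.3 does not apply directly. This freedom turns out to cost only a constant factor.

**Theorem 6.2.** *For $p\ge1$ and $0<\gamma\le\varepsilon_0$,*

$$\min\{p^m\gamma^{-\alpha_m},\,p^{m+1}\}\ \lesssim\ \operatorname{fat}_\gamma(\mathbf{PL}_p)\ \lesssim\ \min\{p^m\gamma^{-\beta_m},\,p^{m+1}\}.$$

*The upper bound holds for every $\gamma>0$. If $1/p\le\gamma\le\varepsilon_0$, the lower bound holds for the functions with at most $p$ components in all.*

*Proof.* For the lower bound, use the parameters in the proof of Theorem 5.2 with $\varepsilon=\gamma$, and pick one point in each $K_i$. These points are $\delta/2$-shattered by the functions $f_\sigma$ with $\sigma\in\{0,\delta\}^N$. If $p<2C_1$, a single point suffices.

For the upper bound, let $N\ge1$ points be $\gamma$-shattered. Then $\gamma\le\frac12$ and $P_i=(x_i,y_i)\in\mathcal X\times[0,1]$.

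Suppose first that $m=1$ and $x_1<\dots<x_N$. Let $f$ and $f'$ realize the two alternating patterns. Their graphs meet between any two consecutive points. By switching between $f$ and $f'$ at these meetings, we can realize every pattern by a continuous function that uses only their components. Lemma 2.2 then gives $N\le W(2p,\gamma)$, and Theorem 3.3 applies.

Now let $m\ge2$. The *type* of an affine function $h$ records which of the $2N$ inequalities $h[P_i]\ge\gamma$ and $h[P_i]\le-\gamma$ hold. There are at most $(2N+1)^{m+1}$ types. List the non-constant components of each $f_I$, padding the list with constants to length $p$. The same list of types occurs for all $I$ in some collection $\mathcal I$ with

$$|\mathcal I|\ge2^N(2N+1)^{-(m+1)p}.$$

Let $F$ be one of the corresponding lists of functions. Join $i$ and $j$ by an edge if at least one of the pairs $(P_i,P_j)$, $(P_j,P_i)$ is $\gamma$-separated neither by a member of $F$ nor by a constant. An independent set has at most $W=W(p,\gamma)$ vertices, so a maximal matching has at least $(N-W)/2$ edges.

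If $I\in\mathcal I$, $i\in I$ and $j\notin I$, then by Lemma 2.2 a component of $f_I$ $\gamma$-separates $(P_i,P_j)$. This component is constant or has the type of a member of $F$. Hence each edge $\{i,j\}$ excludes one of the four possibilities for $I\cap\{i,j\}$, and

$$|\mathcal I|\le2^N(3/4)^{(N-W)/2}.$$

Comparing the two bounds gives $N\le W+O(p\log(2N+1))\le W+O(p\sqrt N)$. Therefore $N\lesssim W+p^2$. Since $m\ge2$, Theorem 3.3 completes the proof. ■

Consider now observations $Y_t=f(\mathbf X_t)+\xi_t$, $t=1,\dots,n$. The regressors $\mathbf X_t$ are i.i.d. with law $\pi$ on $\mathcal X$. The errors $\xi_t$ are i.i.d. standard normal and independent of the regressors. The **minimax risk** is

$$\mathcal M_n(p)=\inf_{\hat f}\ \sup_{\pi}\ \sup_{f\in\mathbf{PL}_p}\mathbb E\,\|\hat f-f\|^2_{L_2(\pi)}.$$

We need two known facts about a class $\mathcal F$ of continuous functions from $\mathcal X$ to $[0,1]$. In both, $V\ge1$ and $0<\beta<2$.

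(i) If $\operatorname{fat}_\gamma(\mathcal F)\le V\gamma^{-\beta}$ for all $\gamma>0$, then for every finitely supported probability $\mu$, the logarithm of the $\gamma$-covering number of $\mathcal F$ in $L_2(\mu)$ is at most $C_\beta V\gamma^{-\beta}$ (Rudelson and Vershynin, 2006, Corollary 6.4).

(ii) Under this entropy bound, least squares over $\mathcal F$ has risk at most $C'_\beta(V/n)^{2/(2+\beta)}$ for every $\pi$ and every $f\in\mathcal F$. The sum of squares need only be minimized to within $1$. This is the standard localization bound; see Wainwright (2019, Theorems 13.5 and 14.1, and Corollaries 13.7 and 14.3), applied to the star hull of $\mathcal F-f$.

**Theorem 6.3.** *If $p^m\le n\le p^{m+1+2/\alpha_m}$, then*

$$\Big(\frac{p^m}{n}\Big)^{2/(2+\alpha_m)}\ \lesssim\ \mathcal M_n(p)\ \lesssim\ \Big(\frac{p^m}{n}\Big)^{2/(2+\beta_m)}.$$

*The upper bound is achieved by least squares over $\mathbf{PL}_p$. The lower bound holds with $\pi$ uniform on $\mathcal X$. If also $n\le p^{m+2+\alpha_m}$, it holds for the functions with at most $p$ components in all.*

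*Proof.* The upper bound follows from Theorem 6.2, (i) and (ii).

For the lower bound we may assume that $p$ exceeds a large constant. Otherwise $n$ is bounded as well, and the two constant functions $0$ and $1$ give a risk bounded away from zero.

Put $\varepsilon=(p^m/n)^{1/(2+\alpha_m)}$. The hypothesis says that $1\le\varepsilon^{-\alpha_m}\le p$. Apply Lemma 5.1 with $q=\lfloor p/(2C_1)\rfloor$ and

$$\tau=\min\{\varepsilon^{-1/(T+1)},\,q^{1/T}\}.$$

If $n\le p^{m+2+\alpha_m}$, that is, if $\varepsilon\ge1/p$, take instead $\tau=\min\{1/\varepsilon,q\}^{1/(T+1)}$. With this choice, each $f_\sigma$ with two-valued $\sigma$ has at most $p$ components in all. In both cases $\tau\asymp\varepsilon^{-1/(T+1)}$, and so

$$\delta\gtrsim\varepsilon,\qquad N\gtrsim p^m\varepsilon^{-\alpha_m}=n\varepsilon^2,\qquad N\ge8.$$

Let $\theta=c\varepsilon\le\delta$, where $c>0$ is a small constant. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are more than $2^{N/8}$ vectors in $\{0,\theta\}^N$, any two of which differ in at least $N/8$ places. Under the uniform law, the corresponding functions $f_\sigma$ have pairwise squared distances $\gtrsim\theta^2$.

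These functions also differ from one another by at most $\theta$ at every point. So the Kullback–Leibler divergences between the laws of the samples are at most $n\theta^2/2\lesssim c^2N$. For small $c$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) shows that every estimator has risk $\gtrsim\theta^2\asymp\varepsilon^2$ at one of these functions. ■

**Corollary 6.4.** *If $m=1$ and $p\le n\le p^6$, then $\mathcal M_n(p)\asymp(p/n)^{4/5}$. If $m=2$ and $p^2\le n\le p^{17/3}$, then $\mathcal M_n(p)\asymp(p^2/n)^{8/11}$. The same orders hold for the functions with at most $p$ components in all, provided that $n\le p^{7/2}$ and $n\le p^{19/4}$, respectively.*

## References

C. D. Aliprantis, D. Harris, and R. Tourky. Riesz estimators. Paper No. 1170, Krannert Graduate School of Management, Purdue University, 2004.

A. M. Bagirov, C. Clausen, and M. Kohler. Estimation of a regression function by maxima of minima of linear functions. *IEEE Trans. Inform. Theory*, 55(2):833–845, 2009.

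J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. *Discrete Comput. Geom.*, 32(2):167–176, 2004.

B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10(3):229–249, 1990.

V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, volume 411 of *Lecture Notes in Mathematics*, page 175. Springer, Berlin, 1974.

H. Edelsbrunner and L. J. Guibas. Topologically sweeping an arrangement. *J. Comput. System Sci.*, 38(1):165–194, 1989.

H. Kanj and K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.

J. Matoušek. Lower bounds on the length of monotone paths in arrangements. *Discrete Comput. Geom.*, 6:129–134, 1991.

J. Matoušek. *Lectures on discrete geometry*. Springer, New York, 2002.

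S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 43(1):297–302, 2002.

R. Pinchasi and G. Rote. On the maximum size of an anti-chain of linearly separable sets and convex pseudo-discs. *Israel J. Math.*, 172:337–348, 2009.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164(2):603–648, 2006. Numbering as in arXiv:math/0404192.

A. B. Tsybakov. *Introduction to nonparametric estimation*. Springer, New York, 2009.

M. J. Wainwright. *High-dimensional statistics: a non-asymptotic viewpoint*. Cambridge University Press, Cambridge, 2019.

L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.
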